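\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ppar}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\algbox}[2]{\begin{center}\fboxsep=8pt\fbox{\begin{minipage}{0.93\textwidth}\textbf{#1}\par\smallskip #2\end{minipage}}\end{center}}
\newenvironment{proofsketch}{\noindent\emph{Proof Sketch.}}{\hfill$\square$\medskip}

\title{\bf The Gain from Collaboration under\\ Network Differential Privacy}
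\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agents on a network who learn a common mean from streams of signals by exchanging estimates. Network differential privacy (Network DP), introduced by Papachristou and Rahimian, requires each update to protect the neighbors' estimates as well as the agent's own signal. If only the signals are protected, $n$ agents can reduce their variance by a factor of $n$. We ask what factor is possible under Network DP. For linear schemes with unlimited memory and time-varying weights, we bound it on every graph by the expected size of a first-passage percolation ball. We then give algorithms that match the bound on two families of graphs. At a fixed privacy budget, the optimal factor on expanders of degree $d$ is $\Theta(1+B\log(1+n/B))$, where $B\asymp d^2/\log n$, and Network DP is asymptotically free exactly when $d\gg\sqrt{n\log n}$. On $D$-dimensional geometric networks the optimal factor is $\Theta(\min\{n,d^{(2D+1)/(D+1)}\})$, which saturates at $d^{5/3}$ in the plane. The existing algorithm gains a factor of at most $3$. Finally, under the metric form of the privacy constraint, even nonlinear randomized protocols gain only $O(d^2)$, and this order is attained.
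\end{abstract}

\section{Introduction}

Differential privacy (DP) bounds how much the output of a computation reveals about any one of its inputs \citep{DR}. When the computation is spread over a network, an agent has two kinds of input: its own measurements and the reports of its neighbors. A household that helps to estimate average electricity consumption may wish to conceal its meter readings. It may also owe confidentiality to the households whose estimates it receives.

\citet{PR} formalized these two needs as \emph{Signal DP} and \emph{Network DP}. They gave an online learning algorithm for each, with error bounds of the same order. Their experiments nevertheless suggest that Network DP is the harder requirement. This paper asks whether that difficulty is inherent, and how large it is.

In both regimes the variance after $t$ rounds has order $1/t$. The benefit of belonging to a network lies in the constant, and under Signal DP it is a factor of $n$. We show that under Network DP it saturates at a level set by the degree and the geometry of the network. The reason is that accuracy obstructs communication. An accurate estimate hardly fluctuates, so little news can pass from it through a neighbor's privacy noise. The data of distant agents therefore arrive late, when they are a small fraction of what has since been collected.

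\subsection{Main Results}

\ppar{Notation.} The network is a connected graph on $[n]$, $n\ge2$, with neighborhoods $\cN_i$ and maximum degree $d$. A weight matrix $A=[a_{ij}]$ is symmetric, doubly stochastic, and supported on the edges and the diagonal. We write $\beta^\star=\max\{\lambda_2(A),|\lambda_n(A)|\}$. Logarithms are natural unless a base is shown, and $\sd$ is the standard deviation.

\ppar{Problem Setup (Section~\ref{sec:model}).} In each round an agent passes its new signal and its neighbors' last estimates through an $\eps$-DP mechanism. It may remember every output of this mechanism, and its neighbors see only its estimate. The \emph{gain} $N$ is the factor by which the asymptotic variance of the worst agent improves on that of a private agent working alone. For linear schemes, the privacy budget enters through
\[
\gamma=\Delta^2+\eps^2\sigma^2/2,\qquad B=\gamma d^2/\log n,
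\]
where $\Delta$ and $\sigma^2$ are the sensitivity and the variance of the sufficient statistic.

\ppar{Theoretical Contributions (Sections~\ref{sec:perc}--\ref{sec:general}).} Our main result is the following. Table~\ref{tab} compares it with the earlier algorithms.

\begin{quote}
\emph{\textbf{Informal Theorem.} Give the edges independent exponential lengths. A linear scheme can have gain $N$ only if, around every agent, a ball with an exponentially distributed radius of mean $8\gamma d/N$ contains at least $N/2$ agents on average. This condition determines the optimal gain up to constant factors on expanders and on geometric networks.}
\end{quote}

\begin{table}[ht]
\centering\small
\caption{The gain from collaboration at fixed $\eps,\sigma,\Delta$. The last row concerns Gaussian signals and metric privacy, and $c>0$ is any constant.}\label{tab}
\begin{tabular}{lcc}
\toprule
& Expanders & Geometric, dimension $D$\\
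\midrule
Signal DP, earlier algorithm & $n$ & $n$\\
Network DP, earlier algorithm & at most $3$ & at most $3$\\
\midrule
Network DP, best linear scheme & $\Theta(1+B\log(1+n/B))$ & $\Theta(\min\{n,d^{\frac{2D+1}{D+1}}\})$\\[3pt]
Network DP, best protocol & $\Theta(d^2)$ if $n\ge d^{2+c}$ & $\Theta(\min\{n,d^2\})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\ppar{Private Distributed Estimation.} The closest work is \citet{PR}, whose model we use. Most other work protects the agents' data and places no constraint on the use of incoming messages. Examples are private consensus \citep{NTC}, private distributed testing \citep{PR2}, and private collaborative mean estimation \citep{Y1,Y2}. \citet{CB} use the name ``network DP'' for a different notion, in which the adversary has only a local view. For such views, \citet{KK} give conditions under which gossip matches a trusted aggregator. We know of no earlier bound on the gain from collaboration under the per-round constraint studied here.

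\ppar{Estimation and Control over Noisy Channels.} The privacy mechanism acts as a noisy link, as in \citet{KMR}, on which the neighbors' messages add up, as in \citet{NG}. What differs here is that the transmit power is the estimation error itself. Our algorithms borrow the progressive rescaling of messages from quantized consensus \citep{CBZ} and averaging along lines from \citet{BDTV}. The bound for nonlinear protocols adapts the principle that stabilization needs a minimum signal-to-noise ratio \citep{BMF}.

\ppar{Information and Percolation.} Bounding information flow by percolation goes back to \citet{ES}. \citet{PW} give a version indexed by sets of nodes, which is the model for our argument. We work with Fisher information, and the comparison process turns out to be the growth model of \citet{Ri}, run in logarithmic time.

\ppar{Social Learning.} Learning can be slow when agents see only a noisy average of actions \citep{Vi}, and its speed can stay bounded as the network grows \citep{HST}. Those limits come from equilibrium behavior. Ours hold for agents who cooperate fully.

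\section{Network DP in a Distributed Information Environment}\label{sec:model}

\subsection{The Online Learning Problem}

In round $t\ge1$, agent $i$ observes a signal $\mathbf s_{i,t}$. The signals are i.i.d., and the statistics $\xi_{i,t}=\xi(\mathbf s_{i,t})$ have unknown mean $m$ and known variance $\sigma^2>0$. The function $\xi$ has Lipschitz constant $\Delta>0$. Put
\[
\rho=2/\eps^2,\qquad V=\sigma^2+\rho\Delta^2,\qquad\text{so that}\qquad \gamma=V/\rho .
\]
An agent who adds $\mathrm{Lap}(\Delta/\eps)$ noise to each statistic and averages has variance $V/t$. If the agents publish unbiased estimates $\nu_{i,t}$, we define
\[
v=\limsup_{t\to\infty}\ t\max_{i\in[n]}\Var\nu_{i,t},\qquad N=V/v .
\]

\subsection{The Information Exchange Model}

Network DP requires the update of agent $i$ to be $\eps$-DP with respect to changes of $\ell_1$-size at most one in $(\mathbf s_{i,t},\{\nu_{j,t-1}\}_{j\in\cN_i})$.

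\begin{definition}[Linear scheme]\label{def:lin}
Start from $\nu_{i,0}=0$. In round $t$, agent $i$ forms the \emph{reading}
\begin{equation}\label{eq:read}
y_{i,t}=h_{i,t}\,\xi_{i,t}+\sum_{j\in\cN_i}g_{ij,t}\,\nu_{j,t-1}+\zeta_{i,t},\qquad |h_{i,t}|\le1/\Delta,\quad |g_{ij,t}|\le1,
\end{equation}
with independent noise $\zeta_{i,t}\sim\mathrm{Lap}(1/\eps)$ of variance $\rho$. It publishes a linear combination $\nu_{i,t}$ of $y_{i,1},\dots,y_{i,t}$ that is unbiased whatever the value of $m$. All coefficients are deterministic. They may depend on the agent, the round, the whole graph and $(\eps,\sigma,\Delta)$. We write $N^\star$ for the supremum of the gain over linear schemes.
\end{definition}

Equation~\eqref{eq:read} is the linear Network DP mechanism of \citet{PR}, divided by its sensitivity. The estimates are private by post-processing. As in that paper, an agent keeps no raw input from earlier rounds. We do allow it to keep all its readings, rather than only its last estimate.

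\subsection{The Existing Algorithms}

In vector form, Algorithms 4 and 5 of \citet{PR} are
\begin{align}
\nu_t&=\tfrac{t-1}{t}A\nu_{t-1}+\tfrac1t(\xi_t+\text{noise})&&\text{(Signal DP)},\label{eq:sig}\\
\nu_t&=\big(I+\tfrac1t(A-2I)\big)\nu_{t-1}+\tfrac1t(\xi_t+\text{noise})&&\text{(Network DP)}.\label{eq:net}
\end{align}
The Laplace noise of agent $i$ has scale $\Delta/\eps$ in \eqref{eq:sig} and $\max\{\Delta,\max_{j\in\cN_i}a_{ij}\}/\eps$ in \eqref{eq:net}. Thus \eqref{eq:net} is a linear scheme. A direct computation (Appendix~\ref{app:old}) separates the two.

\begin{proposition}\label{prop:old}
If $\beta^\star<1$, algorithm \eqref{eq:sig} has gain $n$. Algorithm \eqref{eq:net} has gain at most $3$ for every network and every weight matrix.
\end{proposition}

\section{A Percolation Bound for Linear Schemes}\label{sec:perc}

Give the edges independent $\mathrm{Exp}(1)$ lengths. Let $\cB_i(x)$ be the set of agents joined to $i$ by a path of total length at most $x$.

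\begin{theorem}[Percolation Bound]\label{thm:perc}
The gain $N>0$ of any linear scheme satisfies $N\le n$ and, for every agent $i$,
\[
N\le 2\,\E\big|\cB_i(\lambda\tau)\big|,\qquad \lambda=8\gamma d\Big(\frac1N-\frac1n\Big),
\]
where $\tau\sim\mathrm{Exp}(1)$ is independent of the edge lengths.
\end{theorem}

\begin{proofsketch}
We track the Fisher information $I_t(S)$ in the readings of every set $S$ of agents. What $S$ learns from the estimate of an outsider $j$ is bounded by a product. One factor is the variance of that estimate, and the other is the extra information $I_t(S\cup\{j\})-I_t(S)$ that $j$ holds. The resulting inequalities form the backward equation of the growth process $\cB_i(\cdot)$ in the time variable $\log t$. See Appendix~\ref{app:perc}.
\end{proofsketch}

The variable $\tau$ is the logarithmic age of a typical signal, because a fraction $e^{-\tau}$ of the first $t$ signals arrive before round $te^{-\tau}$. The ball can be read as the set of agents whose signals of that age have had time to reach $i$. A larger gain makes $\lambda$ smaller and shrinks the ball.

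\section{Optimal Online Learning with Network DP}\label{sec:opt}

\subsection{Relaying a Value through an Accurate Estimate}

In a \emph{signal round}, an agent takes $h_{i,t}=1/\Delta$ and $g_{ij,t}=0$. Its \emph{private mean} $z_i$ is the average of $\Delta y_{i,t}$ over its signal rounds so far. The private mean is too inaccurate to publish, so the agent mixes only a small multiple of it into an accurate estimate. In describing algorithms, we pair each reading with the publications that it reads.

\begin{lemma}[Relay]\label{lem:relay}
Let each agent $j$ hold two unbiased estimates that are linear in its readings: an \emph{anchor} $u_j$ and a \emph{register} $x_j$. Fix $\alpha>0$ and weights $|g_{ij}|\le1$. Let the senders publish $u_j$ for $\ell'$ \emph{plain} rounds and $(1-\alpha)u_j+\alpha x_j$ for $\ell$ \emph{active} rounds. Then agent $i$ can compute
\[
\sum_{j\in\cN_i}g_{ij}x_j+w_i,\qquad \Var w_i=\frac{\rho}{\alpha^2}\Big(\frac1\ell+\frac{(1-\alpha)^2}{\ell'}\Big),
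\]
where $w_i$ is a linear function of its own privacy noise in these rounds. The active publications are unbiased, with standard deviation at most $|1-\alpha|\sd(u_j)+\alpha\sd(x_j)$.
\end{lemma}

\begin{proof}
Read with $h_{i,t}=0$ and weights $g_{ij}$. Let $\bar y'$ and $\bar y$ be the averages of the plain and active readings, and output $(\bar y-(1-\alpha)\bar y')/\alpha$. The last claim is the triangle inequality.
\end{proof}

The anchors cancel exactly, so their errors never enter the registers. Both algorithms below begin with a long stretch of signal rounds. They use private means as anchors until better ones are available, and they publish the anchor in every round that is not active.

\subsection{Expanders}

For $0<\beta<1$, call the network a \emph{$\beta$-expander} if it has a weight matrix with $\beta^\star\le\beta$ and $a_{ij}\le1/d$ for $i\ne j$. Algorithm 1 runs two noisy consensus processes at once. The older one supplies the anchors, while the younger one absorbs recent data and eventually replaces it.

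\algbox{Algorithm 1: Online Learning with Network DP on Expanders}{
The parameters are $N_0\in[2,n]$, $\eta\in(0,\frac12]$ and $0<\delta\le\beta^{-1/2}-1$. Put
\[
M=\Big\lceil\frac{2\log N_0}{\log(1/\beta)}\Big\rceil,\quad \pi_p=\frac{(1+\delta)^{-p}}{N_0},\quad s_p=\max\{\beta^p,\pi_p\},\quad t_q=\lceil(1+\delta)^q\rceil .
\]
Step $q$ consists of rounds $t_q+1,\dots,t_{q+1}$. Each agent has a young and an old register. The age of a register is the number of steps it has completed.
\begin{enumerate}
\item If $M$ divides $q$, the young register replaces the old one, and a new young register is set to the private mean.
\item The current value of the old register is the anchor for the whole step.
\item For each register, of age $p$, run a relay with $g_{ij}=da_{ij}$, $\ell=\ell'=\lfloor\eta\delta t_q/4\rfloor$ and $\alpha=\eta\sqrt{\pi_p/s_p}$. Replace $x_i$ by $a_{ii}x_i+(\text{output})/d$.
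\item The remaining rounds of the step are signal rounds.
\end{enumerate}}

\begin{theorem}[Optimal Gain on Expanders]\label{thm:exp}
With $B=\gamma d^2/\log n$, the following hold.
\begin{enumerate}
\item On every network, $N^\star\le\max\{4,\ 64B\log(1+n/B)\}$.
\item On every $\beta$-expander, $N^\star\ge c_\beta\,(1+B\log(1+n/B))$, where $c_\beta>0$ depends only on $\beta$.
\item Along any sequence of networks with $n\to\infty$, the limit $N^\star/n\to1$ requires $B/n\to\infty$. For $\beta$-expanders with $\beta$ fixed, this condition is also sufficient.
\end{enumerate}
\end{theorem}

\begin{proofsketch}
Percolation balls grow at most exponentially, which gives the negative statements. In Algorithm 1, each relay adds noise proportional to the variance of the register, so that variance can fall geometrically. Short steps keep the data recent and long steps reduce the noise. We balance the two in Appendix~\ref{app:exp}.
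\end{proofsketch}

\subsection{Geometric Networks}

Fix integers $D\ge1$ and $b\ge2$. A network is \emph{geometric with density $k\ge2$} if its agents can be partitioned into cells indexed by $[L]^D$ with three properties:
\begin{itemize}
\item Every cell has between $k$ and $2k$ agents.
\item Agents whose cells are within $\ell_\infty$-distance $2$ are adjacent.
\item Adjacent agents have cells within $\ell_\infty$-distance $b$, measured modulo $L$.
\end{itemize}
Then $d\asymp k$. The class includes, with high probability, random geometric graphs in $[0,1]^D$ with radius $\varrho\le1$ and $n\varrho^D\ge C_D\log n$. To see this, take $L=\lceil3\sqrt D/\varrho\rceil$ and apply a Chernoff bound to the cell counts. The planar case is the model that \citet{PR} use for households.

Arrange $[L]$ in the cyclic order $1,3,5,\dots,6,4,2$, whose consecutive entries differ by at most $2$. Write $\bar x_c$ for the mean of the registers in cell $c$.

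\algbox{Algorithm 2: Online Learning with Network DP on Geometric Networks}{
Put $r=\min\{L,\lfloor(\gamma k)^{1/(D+1)}\rfloor\}$ and $J=\lfloor\log_2k\rfloor+D(r-1)$. An epoch consists of rounds $T+1,\dots,2T$, with $T$ a power of two. Its first half holds $J$ relays with $\ell=\ell'=\lfloor T/(4J)\rfloor$, and all other rounds are signal rounds.

Put $U=3V/T$ and $P=U/(kr^D)$. A relay \emph{at level $s$} uses $\alpha=\sqrt{P/s}$ and unit weights on one cell. After division by the size of that cell, it gives agent $i$ the cell's mean plus a noise $w_i$. (An agent reading its own cell adds its own register to the sum.) Agent $i$ in cell $c$ starts from $x_i=z_i$.
\begin{enumerate}
\item For $p=0,\dots,\lfloor\log_2k\rfloor-1$, relay at level $2^{-p}U$ and set $x_i\leftarrow\bar x_c+w_i$.
\item For each coordinate $a=1,\dots,D$, let $c^+$ be the cyclic successor of $c$ in that coordinate, and set $x_i^{(1)}=x_i$. For $p=1,\dots,r-1$, relay $x^{(p)}$ at level $U/(kr^{a-1}p)$ and set
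\begin{equation}\label{eq:sweep}
x_i^{(p+1)}=\frac{p}{p+1}\big(\bar x^{(p)}_{c^+}+w_i^{(p)}\big)+\frac1{p+1}x_i^{(1)} .
\end{equation}
Then set $x_i\leftarrow x_i^{(r)}$.
\item The final register is the anchor for the next epoch.
\end{enumerate}}

\begin{theorem}[Optimal Gain on Geometric Networks]\label{thm:geo}
On a geometric network with $k^{-1/2}\le\gamma\le k^D$,
\[
N^\star=\Theta\Big(\min\Big\{n,\ \gamma^{\frac D{D+1}}\,k^{\frac{2D+1}{D+1}}\Big\}\Big),
\]
with constants that depend only on $D$ and $b$. Algorithm 2 attains this order.
\end{theorem}

\begin{proofsketch}
At gain $N$, the percolation ball spans $O(1+\gamma k^2/N)$ cells in each direction. Hence $N=O(k(1+\gamma k^2/N)^D)$. Algorithm 2 averages a box of that size with a number of relays proportional to its side. The noise of each relay is averaged over a cell at the next hop, so it does not build up. See Appendix~\ref{app:geo}.
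\end{proofsketch}

\section{Nonlinear and Randomized Protocols}\label{sec:general}

Saturation also occurs without linearity. In a \emph{general protocol}, the reading $y_{i,t}$ is drawn from any kernel $Q(\cdot\mid x)$ with input $x=(\mathbf s_{i,t},\{\nu_{j,t-1}\}_{j\in\cN_i})$. The kernel may depend on the agent's earlier readings and on public randomness. It must satisfy
\begin{equation}\label{eq:metric}
Q(\cdot\mid x)\le e^{\eps\|x-x'\|_1}Q(\cdot\mid x')\qquad\text{for all }x,x'.
\end{equation}
This is the metric form of DP \citep{CABP}. It holds for \eqref{eq:read}, and it is the form from which \citet{PR} derive their noise distribution.

The estimates may be any functions of the agent's readings and the public randomness. We take $\xi_{i,t}$ to be Gaussian with $m\in[0,1]$. In the definition of $v$, we replace the variance by $\sup_m\E(\nu_{i,t}-m)^2$, which we require to be finite in every round.

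\begin{theorem}[General Protocols]\label{thm:gen}
The following hold.
\begin{enumerate}
\item Every general protocol has $N\le V/\sigma^2+8\gamma d_{\min}^2$, where $d_{\min}$ is the minimum degree.
\item On every geometric network, a linear scheme with a publicly randomized schedule has $N\ge c_\gamma\min\{n,k^2\}$, where $c_\gamma>0$ depends only on $\gamma$.
\end{enumerate}
\end{theorem}

\begin{proofsketch}
An agent with error $O(1/t)$ must acquire information about $m$ at an average rate of $1/(2t)$ nats in round $t$. Neighbors who are too accurate cannot supply that much. For part 2, each agent does all its relaying in two rounds per epoch, placed at random. See Appendix~\ref{app:gen}.
\end{proofsketch}

The last row of Table~\ref{tab} follows from Theorems~\ref{thm:exp} and~\ref{thm:gen} and the centralized minimax bound $v\ge\sigma^2/n$. The protocol in part 2 publishes very poor estimates in rare rounds. By Theorem~\ref{thm:geo}, a linear scheme that is accurate in every round, given its schedule, cannot in general match it.

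\section{Discussion and Conclusion}

\ppar{Results and Insights.} Fix the privacy budget. For a linear scheme to come within a constant factor of the variance $V/(nt)$, the necessary and sufficient degree has order $\sqrt{n\log n}$ on an expander, $n^{3/5}$ in the plane, and $n^{2/3}$ on a line. Under Signal DP, connectivity is enough. On networks of bounded degree, the gain under Network DP is bounded, so algorithm \eqref{eq:net} is already within a constant factor of optimal there.

\ppar{Scope and Extensions.} Theorems~\ref{thm:perc}--\ref{thm:geo} use the privacy noise only through its variance. They therefore hold for any other centered additive noise of variance $\rho$, with $\gamma=V/\rho$. All our impossibility results rely on two features of the model: agents communicate only through their estimates, and they store only privatized inputs. The results do not cover side channels, or agents who store raw inputs and use private counters \citep{DNPR}. Theorem~\ref{thm:gen} also needs \eqref{eq:metric} at small distances. We do not claim that Theorem~\ref{thm:perc} is tight on every graph, and a formula for $N^\star$ on arbitrary networks remains open.

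\ppar{Conclusion.} Protecting the neighbors' estimates preserves the $1/t$ rate of online learning but limits how many agents' data can be pooled. For linear schemes, one percolation inequality gives the order of this limit on both expanders and geometric networks.

\appendix
\section*{Supplementary Material}
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:old}}\label{app:old}

For \eqref{eq:sig}, $t\Var\nu_{i,t}=\frac Vt\sum_{p<t}(A^{2p})_{ii}\to V/n$.

For \eqref{eq:net}, let $q$ be a unit eigenvector of $A$ with eigenvalue $\mu$, and put $f_t=\Var(q^T\nu_t)$. Then $f_t=(1-\frac{2-\mu}t)^2f_{t-1}+V_q/t^2$ for a constant $V_q\ge V$. So $F_t=tf_t$ satisfies
\[
F_t=F_{t-1}+\tfrac1t\big(V_q-(3-2\mu+o(1))F_{t-1}\big),
\]
which gives $F_t\to V_q/(3-2\mu)$. Averaging over an orthonormal eigenbasis and using Jensen's inequality, we get $v\ge V/(3-2\operatorname{tr}(A)/n)\ge V/3$. \qed

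\subsection{Proof of Theorem~\ref{thm:perc}}\label{app:perc}

\ppar{Reduction to Gaussian inputs.} Replace each $\xi_{i,t}$ and $\zeta_{i,t}$ by an independent Gaussian with the same mean and variance. By linearity, the estimates keep their means and variances.

Let $Y_S^t$ be the readings of a nonempty set $S$ up to round $t$. This vector is Gaussian. Its mean is linear in $m$, and its covariance is nonsingular and free of $m$. Let $I_t(S)$ be its Fisher information about $m$.

We use the Gaussian chain rule. Suppose that, given $X$, the vector $X'$ has covariance $\Sigma$ and a mean whose derivative in $m$ is $\psi$. Then appending $X'$ to $X$ adds $\psi^T\Sigma^{-1}\psi$ to the information.

\ppar{One round.} For $j\notin S$, let $\psi_j$ be the derivative in $m$ of $\E[\nu_{j,t-1}\mid Y_S^{t-1}]$, with $Y_S^{t-1}$ held fixed. For $j\in S$ this derivative is zero. The signals and noises of round $t$ are independent of the past. Hence the conditional covariance of $(y_{i,t})_{i\in S}$ dominates $\operatorname{diag}(h_{i,t}^2\sigma^2+\rho)$, and
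\begin{equation}\label{eq:inc}
I_t(S)-I_{t-1}(S)\le\sum_{i\in S}\frac{\big(h_{i,t}+\sum_{j\in\cN_i\setminus S}g_{ij,t}\psi_j\big)^2}{h_{i,t}^2\sigma^2+\rho}
\le\frac{2|S|}V+\frac{2d}\rho\sum_{i\in S}\sum_{j\in\cN_i\setminus S}\psi_j^2 .
\end{equation}
Here we used $h^2/(h^2\sigma^2+\rho)\le1/V$ for $|h|\le1/\Delta$. For $S=[n]$, the first inequality gives $I_t([n])\le nt/V$. The Cram\'er--Rao bound then gives $N\le n$.

\ppar{Accurate estimates carry little news.} Fix $v'>v$ and let $t$ be large. The generalized least squares estimate $\hat m_t$ based on $Y_{[n]}^t$ has variance $1/I_t([n])\ge V/(nt)$. It is uncorrelated with $\nu_{j,t}-\hat m_t$, since $\nu_{j,t}$ is linear and unbiased. So $\Var(\nu_{j,t}-\hat m_t)\le(v'-V/n)/t$ for every $j$. Taking any $i\in S$, we obtain
\[
\Var(\nu_{j,t-1}\mid Y_S^{t-1})\le\Var(\nu_{j,t-1}-\nu_{i,t-1})\le\frac{4(v'-V/n)}{t-1}.
\]
For $j\notin S$, write $\nu_{j,t-1}=e^TY_{\{j\}}^{t-1}$ for a coefficient vector $e$. Apply the chain rule with $X=Y_S^{t-1}$ and $X'=Y_{\{j\}}^{t-1}$. By Cauchy--Schwarz, $\psi_j^2=(e^T\psi)^2\le(e^T\Sigma e)(\psi^T\Sigma^{-1}\psi)$. Therefore
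\begin{equation}\label{eq:news}
\psi_j^2\le\frac{4(v'-V/n)}{t-1}\big(I_{t-1}(S\cup\{j\})-I_{t-1}(S)\big).
\end{equation}

\ppar{Comparison with the growth process.} Define
\[
\cL f(S)=\sum_{i\in S}\sum_{j\in\cN_i\setminus S}\big(f(S\cup\{j\})-f(S)\big).
\]
Exponential lengths are memoryless, so $x\mapsto\cB_i(x)$ is the Markov chain with generator $\cL$ started at $\{i\}$. Put $\lambda'=8d(v'-V/n)/\rho$. By \eqref{eq:inc} and \eqref{eq:news}, there is a $t_0\ge\lambda'nd$ such that
\[
I_t(S)\le K_tI_{t-1}(S)+\frac{2|S|}V\quad\text{for } t>t_0,\qquad\text{where}\quad K_t=\mathrm{Id}+\frac{\lambda'}{t-1}\cL .
\]
Each of these $K_t$ is a stochastic matrix, so it preserves order and constants.

Let $\Phi(S)$ be the expected size at time $\lambda'\tau$ of the chain started at $S$. It satisfies the resolvent equation $\Phi(S)-\lambda'\cL\Phi(S)=|S|$. Equivalently,
\[
K_t\big[(t-1)\Phi\big](S)+|S|=t\Phi(S).
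\]
By induction, $I_t(S)\le2t\Phi(S)/V+I_{t_0}([n])$ for all $S$ and all $t\ge t_0$. The Cram\'er--Rao bound gives $I_t(\{i\})\ge t/v'$ for large $t$. Dividing by $t$ and letting $t\to\infty$ yields $V/v'\le2\,\E|\cB_i(\lambda'\tau)|$. Finally let $v'\downarrow v$. Then $\lambda'\downarrow\lambda$, and the resolvent is continuous in $\lambda'\ge0$. \qed

\subsection{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

\ppar{Part 1 and necessity in part 3.} Put $W=\lambda d=8\gamma d^2(1/N-1/n)$. Since $\cL|S|\le d|S|$, we have $\E|\cB_i(x)|\le e^{dx}$. Theorem~\ref{thm:perc} gives
\[
N\le2\int_0^\infty e^{-\tau}\min\{n,e^{W\tau}\}\,d\tau .
\]
If $W\le1/2$, then $N\le4$. So suppose that $N>4$, and put $W'=4W\ge2$. Replace $W$ by $W'$ and split the integral at $(\log n)/W'$. Each piece is at most $n^{1-1/W'}$, so $N\le4n^{1-1/W'}$. This rearranges to
\begin{equation}\label{eq:key}
\frac1N-\frac1n\ge\frac1{32B\log(4n/N)} .
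\end{equation}
If $N\le B$, then $N\le\min\{n,B\}\le B\log(1+n/B)/\log2$. If $N>B$, then \eqref{eq:key} gives $N\le32B\log(4n/B)\le64B\log(1+n/B)$. This proves part 1. Multiplying \eqref{eq:key} by $n$ shows that $N/n\to1$ forces $n/B\to0$.

\ppar{Analysis of Algorithm 1.} Here $C$ denotes constants that depend only on $\beta$, and $o(1)$ refers to $q\to\infty$ with all parameters fixed. All registers are unbiased because $A$ is stochastic, so the algorithm is a linear scheme.

Consider the registers started at time $t_{q_0}$, and put $U=V/((1-\eta)t_{q_0})$. A fraction $1-\eta+o(1)$ of the rounds are signal rounds. The initial values are therefore independent, with variance $(1+o(1))U$. At age $p$, that is, in step $q=q_0+p$,
\[
U\pi_p=(1+o(1))P_q,\qquad\text{where}\quad P_q=\frac V{(1-\eta)N_0t_q}.
\]
By Lemma~\ref{lem:relay}, the registers evolve as $x^{(p+1)}=Ax^{(p)}+w^{(p)}$. The noises are independent across agents and steps, and independent of $x^{(0)}$. For large $q$,
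\[
\Var w_i^{(p)}\le\frac{2\rho\,s_p}{\eta^2\pi_p\,\ell\,d^2}\le\kappa\,Us_p,\qquad\text{where}\quad\kappa=\frac{8N_0}{\eta^3\delta\gamma d^2}.
\]
Every row of $A^p$ has squared norm at most $1/n+\beta^{2p}$. Hence
\[
\Var x_i^{(p)}\le(1+o(1))\,U\Big[\beta^{2p}+\frac1n+\kappa\sum_{l<p}s_l\Big(\frac1n+\beta^{2(p-1-l)}\Big)\Big].
\]
Put $\chi=N_0(1+\delta)^{2M}/n$. For $l<p\le2M$ we have
\[
\beta^{2p}\le\beta^ps_p,\qquad\frac1n\le\chi s_p,\qquad s_l\le\beta^{l-p}s_p,\qquad\sum_{l<2M}s_l\le\frac1{1-\beta}+\frac{2M}{N_0}\le C .
\]
It follows that, for $0\le p\le 2M$,
\[
\Var x_i^{(p)}\le(1+o(1))\,Us_p\,(\beta^p+R),\qquad\text{where}\quad R=\chi+C\kappa(1+\chi).
\]

An old register has age $p\ge M$. Then $\beta^{p/2}\le1/N_0$, and also $\beta^{p/2}\le(1+\delta)^{-p}$, so $s_p=\pi_p$. The anchors in step $q$ thus have variance at most $(1+o(1))P_q(R+N_0^{-2})$. For either register, $\alpha^2\Var x_i\le(1+o(1))\eta^2P_q(R+1)$. Lemma~\ref{lem:relay} now bounds every publication in the step, and we obtain
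\begin{equation}\label{eq:gain}
N\ge\frac{(1-\eta)N_0}{(1+\delta)\big(\sqrt{R+N_0^{-2}}+\eta\sqrt{R+1}\big)^2}.
\end{equation}

\ppar{Part 2.} Put $y=n/B$ and $N_0=B\log(1+y)\le n$. If $N_0<2$, agents who work alone have gain $1$, which suffices. Otherwise take $\eta=1/2$ and $\delta=c\log(en/N_0)/\log(en)$. Since $M\le C\log n$, a small $c=c(\beta)$ makes $\delta$ admissible and gives $\chi\le e$.

The inequality $\log(1+y)\le y/\sqrt{1+y}$ gives $n/N_0\ge\sqrt{1+y}$. Therefore
\[
\kappa\le C\,\frac{\log(1+y)}{\log(en/N_0)}\le2C .
\]
So $R$ is bounded in terms of $\beta$, and \eqref{eq:gain} gives $N=\Omega(N_0)$.

\ppar{Sufficiency in part 3.} Take $N_0=n$, $\eta=(n/B)^{1/5}\to0$ and $\delta=\eta/\log n$. Then $\kappa=8\eta\to0$ and $1\le\chi\le e^{C\eta}\to1$. So $R\to1$, and \eqref{eq:gain} gives $N/n\to1$. \qed

\subsection{Proof of Theorem~\ref{thm:geo}}\label{app:geo}

Constants depend only on $D$ and $b$. Put $r_0=(\gamma k)^{1/(D+1)}$. The claimed order is $\min\{n,kr_0^D\}$, and the hypothesis says that $k^{1/(2D+2)}\le r_0\le k$.

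\ppar{Upper bound on the gain.} Let $W=\lambda d\le C\gamma k^2/N$. Let $Z$ be the largest graph distance from $i$ to an agent of $\cB_i(\lambda\tau)$. At most $d^j$ self-avoiding paths with $j$ edges start at $i$. Each has length at most $x$ with probability at most $x^j/j!$. Hence $\Pr(Z\ge j\mid\tau)\le(eW\tau/j)^j$, and
\[
\Pr(Z\ge j)\le\Pr(2eW\tau>j)+2^{-j}.
\]
So $\E(1+Z)^D\le C(1+W)^D$. The ball has at most $2k(2bZ+1)^D$ agents, and Theorem~\ref{thm:perc} gives $N\le Ck(1+W)^D$.

If $W\le1$, then $N\le Ck\le Ckr_0^D$. Otherwise $N^{D+1}\le Ck(\gamma k^2)^D$, which again gives $N\le Ckr_0^D$. We also have $N\le n$.

\ppar{Analysis of Algorithm 2.} Let $T$ be large. The private means are then independent, with variance at most $U$. Every level satisfies $s\ge P$, so $\alpha\le1$. By Lemma~\ref{lem:relay}, the noise of a relay at level $s$ has variance at most
\[
\frac{2\rho s}{P\ell k^2}\le\kappa s,\qquad\text{where}\quad\kappa=\frac{3Jr^D}{\gamma k}.
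\]
Since $J\le Cr_0$, we have $\kappa\le C$. These noises are independent of each other and of the private means. We show that every register relayed at level $s$ has variance at most $Cs$, and that the output has variance at most $CP$.

After $p\ge1$ relays of item 1,
\[
x_i=\bar z_c+\sum_{l\le p-2}\bar w_c^{(l)}+w_i^{(p-1)}.
\]
Its variance is at most $(1+2\kappa)U/k+2\kappa2^{-p}U\le C2^{-p}U$, because $2^p\le k$. At the end of item 1 the variance is at most $CU/k$.

Now fix a coordinate $a$, put $s'=U/(kr^{a-1})$, and assume that $\Var x_i^{(1)}\le Cs'$ for all $i$. Let $c_0=c,c_1,c_2,\dots$ be the successive cells in this coordinate. Unrolling \eqref{eq:sweep} gives, for $2\le p\le r$,
\begin{equation}\label{eq:unroll}
p\,x_i^{(p)}=x_i^{(1)}+\sum_{l=1}^{p-1}\bar x^{(1)}_{c_l}+(p-1)\,w_i^{(p-1)}+\sum_{l=1}^{p-2}l\,\bar w^{(l)}_{c_{p-1-l}} .
\end{equation}
The anchors cancel in every relay. So the registers $x^{(1)}$ of a cell depend only on private means and noises from cells that agree with it in coordinates $a,\dots,D$. The cells $c_0,\dots,c_{p-1}$ are distinct since $r\le L$. Hence all terms of \eqref{eq:unroll} are independent. Using $\Var w_j^{(l)}\le\kappa s'/l$ and $p\le k$,
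\[
p^2\Var x_i^{(p)}\le Cps'+\kappa ps'+\kappa p^2s'/k\le C'ps' .
\]
This is the required bound at level $s'/p$. For $p=r$, it is the assumption for the next coordinate. After $D$ coordinates the variance is at most $CP$.

The anchors come from the previous epoch, so they also have variance at most $CP$. By Lemma~\ref{lem:relay}, so does every publication. Thus $v\le CV/(kr^D)$. Since $n\le2kL^D$, the gain is $\Omega(\min\{n,kr_0^D\})$. \qed

\subsection{Proof of Theorem~\ref{thm:gen}}\label{app:gen}

\ppar{Part 1.} Give $m$ the uniform prior on $[0,1]$. Let $i$ have degree $d_{\min}$, and fix $v'>v$. Let $H_t$ consist of the public randomness and the signals and readings of $i$ up to round $t$. Write $\mathsf I$ for mutual information. The Gaussian law maximizes entropy at a given variance, so for large $t$,
\[
\mathsf I(m;H_t)\ge-\tfrac12\log(2\pi ev'/t)=\tfrac12\log t-O(1).
\]

We bound the increment in round $t$. Conditional mutual information is at most the expected Kullback--Leibler divergence from any reference law that depends only on the conditioning variables. For the new signal, pass to its sufficient statistic and use the Gaussian with mean $\nu_{i,t-1}$ and variance $\sigma^2$ as the reference. Then
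\[
\mathsf I(m;\mathbf s_{i,t}\mid H_{t-1})\le\frac{\E(\nu_{i,t-1}-m)^2}{2\sigma^2}.
\]
For the reading, use as the reference the kernel with every neighbor's estimate replaced by $\nu_{i,t-1}$. Two laws whose log-likelihood ratio is at most $a$ in absolute value have divergence at most $a^2/2$ \citep{BS}. By \eqref{eq:metric} and convexity of the divergence,
\[
\mathsf I(m;y_{i,t}\mid H_{t-1},\mathbf s_{i,t})\le\frac{\eps^2}2\,\E\Big(\sum_{j\in\cN_i}|\nu_{j,t-1}-\nu_{i,t-1}|\Big)^2 .
\]
Both bounds are finite in every round. For large $t$, their sum is at most $\frac{v'}{2(t-1)}(\sigma^{-2}+4\eps^2d_{\min}^2)$. Summing over $t$ and comparing the coefficients of $\log t$ gives $1\le v'(\sigma^{-2}+4\eps^2d_{\min}^2)$. Let $v'\downarrow v$ and use $\eps^2V=2\gamma$.

\ppar{Part 2.} Constants now depend only on $\gamma$. Put $r=\min\{k,L^D\}$. Order the cells along a Hamiltonian path of the grid, and cut it into segments of between $r$ and $2r$ cells. The segments work in parallel. In a late epoch $(T,2T]$, put $U=5V/T$ and $P=U/(kr)$. The anchors are the outputs of the previous epoch.

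Each agent will receive at most two relays. The first quarter of the epoch consists of signal rounds, so the private means have variance at most $U$. The next two quarters are the plain rounds of the two relays, so $\ell'=T/4$. Each relay has one active round. There are at most $4r$ active rounds in a segment. They are consecutive, and their common starting point is drawn publicly and uniformly among the positions that fit in the last quarter.

A relay at level $s\in[P/4,U]$ uses $\alpha=\sqrt{TP/s}$, which is at least $1$ for large $T$. By Lemma~\ref{lem:relay}, it returns a cell mean with noise variance at most
\[
\frac\rho{k^2}\Big(\frac s{TP}+\frac4T\Big)\le C\,\frac rk\,s .
\]

In a forward pass, the first cell of a segment sets $x_i=z_i$. Cell $p$ relays at level $U/p^2$, and each agent of cell $p+1$ sets
\[
x_i=\frac p{p+1}(\bar x_p+w_i)+\frac{z_i}{p+1}.
\]
Unroll this as in \eqref{eq:unroll}. The registers of cell $p$ have variance at most $CU(1+p/k)/p^2\le C'U/p^2$, and their mean has variance at most $CU/(kp)$. For the last cell, the latter bound is at most $CP$.

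In a backward pass, the last cell relays to itself and to its predecessor. Every other cell then passes what it received to its predecessor. All these relays have level $U/r^2\ge P$, so their noises have variance at most $CP$. Each output is the mean of the last cell, plus one individual noise, plus at most $2r$ independent cell means of noises. Since $r\le k$, its variance is at most $CP$.

Thus every register relayed at level $s$ has variance at most $Cs$, and every anchor has variance at most $CP$. Given the schedule, an active publication is unbiased with variance at most $C\alpha^2s=CTP$. An agent is active at most twice, so it is active in a given round with probability $O(1/T)$. Its mean squared error is therefore at most $CP$ in every round. Hence $N=\Omega(kr)=\Omega(\min\{n,k^2\})$. \qed

\end{document}
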